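\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\om}{\overline{\mu}}
\newcommand{\um}{\underline{\mu}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\sgn}{sgn}

\title{A Reflection Proof of the Strategic Central Limit Theorem\\ for Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the strategic central limit theorem of Chen, Feng and Zhang for the two-armed bandit, including the asymptotic optimality of their strategies. A deterministic inequality shows that the distance from their statistic to its target differs from a reflected walk by at most one step. Under their strategies this walk has constant drift, which gives the limit distribution. Under an arbitrary strategy its drift lies between two constants, which gives the optimality. Only finite variances are assumed. The proof uses no stochastic differential equation, no regularity estimate and no dynamic programming.
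\end{abstract}

\noindent{\small\emph{Keywords:} two-armed bandit, central limit theorem, reflection, hypothesis testing.}

\section{Introduction}

In the two-armed bandit (TAB) problem, a player draws rewards one at a time from two distributions, and may use the past rewards to decide which arm to pull next. The problem goes back to Thompson \cite{thompson} and Robbins \cite{robbins}. Since the choices make the rewards dependent, a statistic formed from them need not be asymptotically normal. Two questions arise.
\begin{description}
\item[(a) Limit Distribution:] If the player always steers the statistic towards a target, or always away from it, what is the limiting law of the final distance to the target?
\item[(b) Optimality:] Can another strategy finish closer to the target, or farther from it?
\end{description}

For arms with a common variance, both questions are answered by the strategic central limit theorem of Chen, Feng and Zhang \cite[Theorems 3.2 and 3.3]{CFZ}. This is the central result of their paper and the subject of ours. Their law of large numbers and large deviation principle are independent of it, and we do not discuss them.

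The theorem has its origin in nonlinear probability. Chen and Epstein \cite{CE} proved a central limit theorem under uncertain means, with a limit given by a backward stochastic differential equation. Chen, Epstein and Zhang \cite{CEZ} treated uncertain variances. The strategic theorem has since been adapted to two-sample testing by Chen, Yan and Zhang \cite{CYZ} and to A/B testing by Zhang et al.\ \cite{ZZWWY}. Recently Chen, Liu and Yao \cite{CLY} obtained weak convergence of a related $U$-process to the solution of a stochastic differential equation (SDE). Ulyanov \cite{ulyanov} surveys nonlinear central limit theorems and their methods of proof.

The proof in \cite{CFZ} starts from the SDE $dY=\gamma\sgn(Y-c)\,dt+dB$ and from its transition density, which is due to Karatzas and Shreve \cite{KS84}. The test function $\ph$ is mollified, and the function $E[\ph(Y_1)\mid Y_t=x]$ is differentiated three times in $x$, with bounds uniform in $t$. It\^o's formula and a Lindeberg-type expansion then compare the statistic with $Y$, one round at a time. Estimates of the same kind are used in \cite{ZZWWY}.

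We work instead with the distance to the target, which is all that a symmetric test function depends on. Multiplying each increment by the sign of the current position removes the discontinuity of the drift \emph{before} any limit is taken. What is left is a martingale plus a linear function of time. Up to one step, the distance is an explicit functional of this path (Lemma~\ref{lem-fold}). The continuity of the functional answers (a), and its monotonicity answers (b).

The idea has a classical counterpart in continuous time. The functional is the one in Lindley's recursion \cite{lindley} and Skorokhod's reflection lemma. Our Lemma~\ref{lem-fold} is a discrete form of the argument that derives L\'evy's theorem on $|B|$ from Tanaka's formula \cite[Section 3.6]{KS91}; see Simons \cite{simons} for a random walk analogue of L\'evy's theorem. The link between bang-bang drift and reflected Brownian motion appears in Shreve \cite{shreve} and in Graversen and Shiryaev \cite{GS}. Pathwise comparison as a way of proving optimality goes back to Ikeda and Watanabe \cite{IW}. Our contribution is to apply these ideas directly to the discrete statistic, where they need no stochastic calculus.

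Section~\ref{settings} fixes the model and the notation. Section~\ref{main} states the theorems, and Section~\ref{appl} gives a consequence for hypothesis testing. Section~\ref{proofs} contains the proofs, which use no result from \cite{CFZ}.

\section{Basic Settings}\label{settings}

On a probability space $(\Omega,\mathcal F,P)$, let $(W_m^L,W_m^R)$, $m\ge1$, be independent copies of a pair $(W^L,W^R)$, the rewards of arms {\bf L} and {\bf R}. The two rewards have means $\mu_L,\mu_R$ and a common variance $\sigma^2\in(0,\infty)$. Write $\om=\mu_L\vee\mu_R$, $\um=\mu_L\wedge\mu_R$ and
\[
\alpha=\frac{\mu_R-\mu_L}{2},\qquad \beta=\frac{\om+\um}{2},\qquad d=|\alpha|=\frac{\om-\um}{2}.
\]

A strategy is a sequence $\theta=(\vartheta_1,\vartheta_2,\dots)$ of random variables with values in $\{1,2\}$. In round $m$ it earns $Z_m^\theta=W_m^L$ if $\vartheta_m=1$, and $Z_m^\theta=W_m^R$ if $\vartheta_m=2$. Let $\CH_m^\theta$ be the $\sigma$-algebra generated by $Z_1^\theta,\dots,Z_m^\theta$, with $\CH_0^\theta$ trivial. We write $\Theta$ for the set of \emph{admissible} strategies, those for which each $\vartheta_m$ is $\CH_{m-1}^\theta$-measurable.

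Suppressing $\theta$ from the notation, we encode the chosen arm by a sign $u_m$ and define the noise $\xi_m$ by
\begin{equation}\label{noise}
u_m=2\vartheta_m-3\in\{-1,1\},\qquad Z_m^\theta=\beta+\alpha u_m+\sigma\xi_m.
\end{equation}
The next lemma contains everything we need about the rewards.

\begin{lemma}\label{lem-four}
Let $\theta\in\Theta$, and let $s_m$ be an $\CH_{m-1}^\theta$-measurable random variable with values in $\{-1,1\}$. Given $\CH_{m-1}^\theta$, the conditional law of $s_m\xi_m$ is almost surely the law of one of the four variables
\[
\pm(W^L-\mu_L)/\sigma,\qquad \pm(W^R-\mu_R)/\sigma .
\]
In particular it has mean $0$ and variance $1$, and $E[Z_m^\theta\mid\CH_{m-1}^\theta]=\beta+\alpha u_m$.
\end{lemma}

\section{Main Results}\label{main}

For $\theta\in\Theta$ and $0\le m\le n$, the statistic studied in \cite{CFZ} is
\begin{equation}\label{stat}
T_{m,n}^\theta=\frac1n\sum_{i=1}^mZ_i^\theta+\frac1{\sigma\sqrt n}\sum_{i=1}^m\Big(Z_i^\theta-E[Z_i^\theta\mid\CH_{i-1}^\theta]\Big).
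\end{equation}
Fix a target $c\in\R$. The strategy $\theta^{n,c}\in\Theta$ is defined recursively by
\begin{equation}\label{strategy}
\vartheta_m^{n,c}=1\quad\text{if and only if}\quad T_{m-1,n}^{\theta^{n,c}}\le c-\Big(1-\frac{m-1}{n}\Big)\beta,\qquad 1\le m\le n.
\end{equation}
Its choices after round $n$ play no role.

\subsection{Strategic central limit theorem}

Let $p$ and $\Phi$ be the standard normal density and distribution function. For $\gamma\in\R$, the \emph{Bandit distribution} $\CB(\gamma,\beta,c)$ is the law with density
\begin{equation}\label{density}
f^{\gamma,\beta,c}(y)=e^{\gamma(|y-c|-|c-\beta|)-\gamma^2/2}\,p(y-\beta)-\gamma e^{2\gamma|y-c|}\,\Phi(-|c-\beta|-|y-c|-\gamma).
\end{equation}
Throughout, $\eta_1\sim\CB(-d,\beta,c)$ and $\eta_2\sim\CB(d,\beta,c)$. A function $\ph$ is \emph{symmetric with centre $c$} if $\ph(c+y)=\ph(c-y)$ for all $y$.

\begin{theorem}\label{thm-clt}
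Let $\ph$ be bounded, continuous and symmetric with centre $c$.
\begin{description}
\item[(1)] If $(\mu_L,\mu_R)=(\om,\um)$, then $\displaystyle\lim_{n\to\infty}E\big[\ph(T_{n,n}^{\theta^{n,c}})\big]=E[\ph(\eta_1)]$.
\item[(2)] If $(\mu_L,\mu_R)=(\um,\om)$, then $\displaystyle\lim_{n\to\infty}E\big[\ph(T_{n,n}^{\theta^{n,c}})\big]=E[\ph(\eta_2)]$.
\end{description}
\end{theorem}

The limiting probabilities of intervals are given by the function
\begin{equation}\label{cdf}
F_\gamma(r)=\Phi(r-|c-\beta|-\gamma)-e^{2\gamma r}\,\Phi(-r-|c-\beta|-\gamma),\qquad r\ge0.
\end{equation}

\begin{corol}\label{cor-int}
For every $r\ge0$, $\displaystyle\lim_{n\to\infty}P\big(|T_{n,n}^{\theta^{n,c}}-c|\le r\big)=F_\alpha(r)$.
\end{corol}

\subsection{Asymptotic optimality}

When $\ph$ is monotone on each side of $c$, the same two laws describe the best that any strategy can do.

\begin{theorem}\label{thm-opt}
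Let $\ph$ be bounded, continuous and symmetric with centre $c$.
\begin{description}
\item[(1)] If $\ph$ is nonincreasing on $(c,\infty)$, then
\[
\lim_{n\to\infty}\sup_{\theta\in\Theta}E\big[\ph(T_{n,n}^{\theta})\big]=E[\ph(\eta_1)].
\]
The strategies $\theta^{n,c}$ attain this limit when $(\mu_L,\mu_R)=(\om,\um)$.
\item[(2)] If $\ph$ is nondecreasing on $(c,\infty)$, then
\[
\lim_{n\to\infty}\sup_{\theta\in\Theta}E\big[\ph(T_{n,n}^{\theta})\big]=E[\ph(\eta_2)].
\]
The strategies $\theta^{n,c}$ attain this limit when $(\mu_L,\mu_R)=(\um,\om)$.
\end{description}
\end{theorem}

\begin{remark}
These statements contain Theorems 3.2 and 3.3, Corollary 3.1 and Remark 3.4 of \cite{CFZ}. As in that paper, the test functions are symmetric, so the assertions concern the law of $|T_{n,n}^\theta-c|$. Theorem 3.2 of \cite{CFZ} also assumes that $\ph$ is monotone on $(c,\infty)$, which our Theorem~\ref{thm-clt} does not need.
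\end{remark}

\section{Application to Hypothesis Testing}\label{appl}

Suppose that $\om>\um$ and $\sigma$ are known, and that we wish to test
\[
\mathbf H_0:(\mu_L,\mu_R)=(\om,\um)\qquad\text{against}\qquad \mathbf H_1:(\mu_L,\mu_R)=(\um,\om).
\]
Following \cite{CFZ}, replace the conditional mean in \eqref{stat} by $\beta-du_i$, its value under $\mathbf H_0$. Apply the rule \eqref{strategy} to the modified statistic, and call its final value $\hat T_n$. Given $q\in(0,1)$, choose $z$ with $F_{-d}(z)=1-q$, and reject $\mathbf H_0$ when $|\hat T_n-c|>z$. Our method bounds the type II error at a finite sample size.

\begin{corol}\label{cor-test}
The test has asymptotic level $q$. Under $\mathbf H_1$, whenever $\hat\alpha_n:=d(1+2\sqrt n/\sigma)>z$,
\[
P\big(|\hat T_n-c|\le z\big)\le\frac{(1+\sigma/\sqrt n)^2}{(\hat\alpha_n-z)^2}.
\]
\end{corol}

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma~\ref{lem-four}}

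\begin{proof}
By induction, $Z_1^\theta,\dots,Z_{m-1}^\theta$ are functions of the pairs $(W_i^L,W_i^R)$ with $i<m$. Hence $(W_m^L,W_m^R)$ is independent of $\CH_{m-1}^\theta$. The value of $(s_m,u_m)$ splits $\Omega$ into four events of $\CH_{m-1}^\theta$. On each of them, $s_m\xi_m$ equals a fixed one of $\pm(W_m^L-\mu_L)/\sigma$ and $\pm(W_m^R-\mu_R)/\sigma$.
\end{proof}

\subsection{Proof of Strategic Central Limit Theorem}

The key step is the deterministic Lemma~\ref{lem-fold}. Lemmas~\ref{lem-inv} and~\ref{lem-law} are classical facts, an invariance principle and the law of reflected Brownian motion, and we include their proofs for completeness.

Let $\sgn(y)=1$ for $y>0$ and $\sgn(y)=-1$ for $y\le0$. The \emph{polygon} of a sequence $v_0,\dots,v_n$ is the function on $[0,1]$ that equals $v_m$ at $m/n$ and is linear in between. Put $x_0=\beta-c$, and for $w\in C[0,1]$ with $w(0)=0$ define
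\begin{equation}\label{Psi}
\Psi(w)=\max\Big\{|x_0|+w(1),\ \max_{0\le t\le1}\big(w(1)-w(t)\big)\Big\}.
\end{equation}
The functional $\Psi$ is nonnegative and continuous for the uniform norm, and
\begin{equation}\label{mono}
\Psi(w)\le\Psi(\tilde w)\quad\text{whenever $\tilde w-w$ is nondecreasing.}
\end{equation}

\begin{lemma}\label{lem-fold}
Let $x_1,\dots,x_n\in\R$ and $s_m=\sgn(x_{m-1})$, and let $v$ be the polygon of $v_m=\sum_{i=1}^ms_i(x_i-x_{i-1})$. Then
\[
\Psi(v)\le|x_n|\le\Psi(v)+\max_{1\le m\le n}|x_m-x_{m-1}|.
\]
\end{lemma}

\begin{proof}
Since $v_m-v_{m-1}=s_mx_m-|x_{m-1}|$, we have for every $0\le k\le n$
\[
|x_n|=|x_k|+(v_n-v_k)+\sum_{m=k+1}^n\big(|x_m|-s_mx_m\big).
\]
The sum is nonnegative, and the inner maximum in $\Psi(v)$ is attained at some $t=k/n$. This gives the lower bound.

Now let $k$ be the last index with $\sgn(x_k)\ne\sgn(x_{k-1})$, or $k=0$ if there is none. Then the sum vanishes. If $k=0$, then $|x_n|=|x_0|+v_n\le\Psi(v)$. If $k\ge1$, then $|x_k|\le|x_k-x_{k-1}|$ and $v_n-v_k\le\Psi(v)$. This gives the upper bound.
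\end{proof}

Let $B$ be a standard Brownian motion, and write $\Rightarrow$ for convergence in distribution. The next lemma is an easy case of the martingale invariance principle (see Brown \cite{brown} and Hall and Heyde \cite[Chapter 4]{HH}).

\begin{lemma}\label{lem-inv}
For each $n$, choose a strategy in $\Theta$ and signs $s_1,\dots,s_n$ as in Lemma~\ref{lem-four}. Let $M_n$ be the polygon of $n^{-1/2}\sum_{i=1}^ms_i\xi_i$, $0\le m\le n$. Then $M_n\Rightarrow B$ in $C[0,1]$, and $n^{-1/2}\max_{m\le n}|\xi_m|\to0$ in probability.
\end{lemma}

\begin{proof}
Let $h$ be a step function on $[0,1]$, and let $\lambda_m$ be its average over $[\frac{m-1}n,\frac mn]$. Then $\int h\,dM_n=n^{-1/2}\sum_m\lambda_ms_m\xi_m$. Each of the four laws in Lemma~\ref{lem-four} has characteristic function $1-t^2/2+o(t^2)$. So there are constants $\rho_n\to0$ with
\[
\Big|E\big[e^{\mathrm i\lambda_ms_m\xi_m/\sqrt n}\,\big|\,\CH_{m-1}^\theta\big]-e^{-\lambda_m^2/(2n)}\Big|\le\frac{\rho_n}{n},\qquad 1\le m\le n.
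\]
Conditioning on $\CH_{n-1}^\theta,\dots,\CH_0^\theta$ in turn, we find that $E\exp(\mathrm i\int h\,dM_n)$ is within $\rho_n$ of $\exp(-\frac1{2n}\sum_m\lambda_m^2)$, which tends to $\exp(-\frac12\int h^2)$. Thus the finite-dimensional distributions of $M_n$ converge to those of $B$.

Fix $\ep>0$ and an integer $K\ge1$. Put $t_j=\lfloor jn/K\rfloor/n$ and $D_j=M_n(t_j)-M_n(t_{j-1})$. Then $ED_j^2\le1$, and $D_j\Rightarrow B_{1/K}$ because $E|M_n(t_j)-M_n(j/K)|^2\le1/n$. Apply Doob's maximal inequality to the submartingale $(|M_n(m/n)-M_n(t_{j-1})|-\ep)^+$, $m\ge nt_{j-1}$:
\[
P\Big(\max_{t_{j-1}\le t\le t_j}|M_n(t)-M_n(t_{j-1})|\ge2\ep\Big)\le\frac{E(|D_j|-\ep)^+}{\ep}\longrightarrow\frac{E(|B_{1/K}|-\ep)^+}{\ep}\le\frac{3}{\ep^4K^2}.
\]
The last step uses $(|y|-\ep)^+\le y^4/\ep^3$. For $n\ge2K$, two times at distance at most $1/(2K)$ lie in the same block $[t_{j-1},t_j]$ or in adjacent blocks. Summing over the $K$ blocks gives
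\begin{equation}\label{modulus}
\lim_{K\to\infty}\limsup_{n\to\infty}P\Big(\sup_{|t-t'|\le1/(2K)}|M_n(t)-M_n(t')|\ge6\ep\Big)=0.
\end{equation}
Convergence of the finite-dimensional distributions, together with \eqref{modulus} for every $\ep>0$, is the standard criterion for $M_n\Rightarrow B$ in $C[0,1]$ \cite[Theorem 7.5]{billingsley}. The second assertion also follows from \eqref{modulus}.
\end{proof}

\begin{lemma}\label{lem-law}
Let $B_t^\gamma=B_t+\gamma t$ and $\eta\sim\CB(\gamma,\beta,c)$. Then $\Psi(B^\gamma)$ and $|\eta-c|$ both have the distribution function $F_\gamma$ of \eqref{cdf}.
\end{lemma}

\begin{proof}
Write $x=|x_0|$ and let $r\ge0$. The process $(B_1^\gamma-B_{1-t}^\gamma)_{0\le t\le1}$ has the same law as $B^\gamma$, so
\[
P\big(\Psi(B^\gamma)\le r\big)=P\Big(B_1^\gamma\le r-x,\ \max_{0\le t\le1}B_t^\gamma\le r\Big).
\]
By the reflection principle, $P(B_1\in dy,\ \max_{t\le1}B_t\le r)=(p(y)-p(y-2r))\,dy$ for $y\le r$. By the Cameron--Martin formula, the drift multiplies this density by $e^{\gamma y-\gamma^2/2}$. The probability above is therefore
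\[
\int_{-\infty}^{r-x}\big(p(y-\gamma)-e^{2\gamma r}p(y-2r-\gamma)\big)\,dy=F_\gamma(r).
\]
By \eqref{density}, the density of $|\eta-c|$ at $r>0$ is
\begin{align*}
&e^{\gamma(r-x)-\gamma^2/2}\big(p(r-x)+p(r+x)\big)-2\gamma e^{2\gamma r}\Phi(-r-x-\gamma)\\
&\qquad=p(r-x-\gamma)+e^{2\gamma r}p(r+x+\gamma)-2\gamma e^{2\gamma r}\Phi(-r-x-\gamma)=F_\gamma'(r).
\end{align*}
Since $F_\gamma(0)=0$, the lemma follows.
\end{proof}

We now apply the three lemmas to the bandit. For each $n$ take any strategy $\theta=\theta_n\in\Theta$, and set
\[
X_m=T_{m,n}^\theta-c+\Big(1-\frac mn\Big)\beta,\qquad s_m=\sgn(X_{m-1}),\qquad \kappa_n=1+\frac{\sigma}{\sqrt n}.
\]
Then $X_0=x_0$ and $X_n=T_{n,n}^\theta-c$, and $s_m$ is $\CH_{m-1}^\theta$-measurable. By \eqref{noise}, \eqref{stat} and Lemma~\ref{lem-four},
\begin{equation}\label{step}
s_m(X_m-X_{m-1})=\frac{\alpha s_mu_m}{n}+\kappa_n\frac{s_m\xi_m}{\sqrt n}.
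\end{equation}
Let $A_n$ be the polygon of $n^{-1}\sum_{i=1}^m\alpha s_iu_i$, whose slopes are the numbers $\alpha s_mu_m=\pm d$. Lemma~\ref{lem-fold} gives
\begin{equation}\label{sandwich}
\Psi(A_n+\kappa_nM_n)\le|T_{n,n}^\theta-c|\le\Psi(A_n+\kappa_nM_n)+\delta_n,
\end{equation}
where $\delta_n=d/n+\kappa_nn^{-1/2}\max_{m\le n}|\xi_m|$. For $\gamma\in\R$, let $R_n^\gamma$ be the value of $\Psi$ on the path $t\mapsto\gamma t+\kappa_nM_n(t)$. Since $\Psi$ is continuous and $\kappa_n\to1$, Lemmas~\ref{lem-inv} and~\ref{lem-law} show that, whatever the strategies $\theta_n$,
\begin{equation}\label{limit}
\delta_n\to0\ \text{ in probability},\qquad R_n^\gamma\Rightarrow|\eta-c|\ \text{ with }\eta\sim\CB(\gamma,\beta,c).
\end{equation}
In the next two proofs we write $\ph(y)=g(|y-c|)$, where $g$ is bounded and continuous on $[0,\infty)$.

\begin{proof}[Proof of Theorem~\ref{thm-clt} and Corollary~\ref{cor-int}]
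The rule \eqref{strategy} says exactly that $u_m=s_m$. Hence $A_n(t)=\alpha t$, and \eqref{sandwich} reads
\[
R_n^\alpha\le|T_{n,n}^{\theta^{n,c}}-c|\le R_n^\alpha+\delta_n.
\]
By \eqref{limit}, $|T_{n,n}^{\theta^{n,c}}-c|\Rightarrow|\eta-c|$ with $\eta\sim\CB(\alpha,\beta,c)$. Applying $g$ proves the theorem, because $\alpha=-d$ in case (1) and $\alpha=d$ in case (2). The corollary follows from Lemma~\ref{lem-law}, since $|\eta-c|$ has no atoms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-opt}]
Let $V_n=\sup_{\theta\in\Theta}E[\ph(T_{n,n}^\theta)]$, and choose $\theta_n$ within $1/n$ of the supremum. The slopes of $A_n$ lie in $[-d,d]$, so \eqref{mono} and \eqref{sandwich} give
\[
R_n^{-d}\le|T_{n,n}^{\theta_n}-c|\le R_n^{d}+\delta_n.
\]
By the monotonicity of $g$ and \eqref{limit},
\begin{align*}
V_n-\tfrac1n&\le E[g(R_n^{-d})]\to E[\ph(\eta_1)]&&\text{in case (1)},\\
V_n-\tfrac1n&\le E[g(R_n^{d}+\delta_n)]\to E[\ph(\eta_2)]&&\text{in case (2)}.
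\end{align*}
For the matching lower bounds, consider $\theta^{n,c}$, for which $u_m=s_m$, and the opposite strategy, defined by $u_m=-s_m$. They have $A_n(t)=\alpha t$ and $A_n(t)=-\alpha t$ respectively. Since $\{\alpha,-\alpha\}=\{-d,d\}$, the preceding proof shows that $E[\ph(T_{n,n}^\theta)]$ tends to $E[\ph(\eta_1)]$ under one of them and to $E[\ph(\eta_2)]$ under the other. This identifies $\lim V_n$ in both cases. The assertions about $\theta^{n,c}$ follow from Theorem~\ref{thm-clt}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor-test}}

\begin{proof}
Under $\mathbf H_0$ we have $\hat T_n=T_{n,n}^{\theta^{n,c}}$ and $\alpha=-d$, so Corollary~\ref{cor-int} gives the level.

Under $\mathbf H_1$ we have $Z_m^\theta-(\beta-du_m)=2du_m+\sigma\xi_m$. If $X_m$ and $s_m$ are defined from the modified statistic, then $u_m=s_m$, and \eqref{step} holds with $\hat\alpha_n$ in place of $\alpha$. Since $\Psi(v)\ge v(1)$, Lemma~\ref{lem-fold} gives $|\hat T_n-c|\ge\hat\alpha_n+\kappa_nM_n(1)$. As $E[M_n(1)^2]=1$, Chebyshev's inequality completes the proof.
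\end{proof}

\end{document}
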